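# Sharp Worst-Case Nash Errors in an Open-Loop Stackelberg Game for Carbon Emission Reduction with State Reflections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bo, Liu, Wang and Zhang (2026) introduced a Stackelberg game in which a regulator adjusts prices for $n$ producing regions and an emission cap is enforced by reflection. We determine how small the regions' Nash error can be made, uniformly over the regulator's $L^2$ ball of policies, in their open-loop model with real-valued outputs. For the mean field response, this error does not tend to zero. For arbitrary types we construct another response with error $O(1/n)$, in which the regions occasionally drive the stock to the cap. When the regions share a cost coefficient, this order is optimal among all profiles that keep a fixed margin from the model's norm bound on outputs, and among all profiles if that bound is dropped. On $L^p$ balls the two rates become $n^{2-p}$ for $2\le p\le4$ and $n^{1-p}$ for $2\le p\le3$.

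## 1 Introduction

Carbon emitted by many regions accumulates in one stock. A regulator who ties product prices to that stock gives each region a reason to manipulate it. Mean field models neglect this incentive because a single region has weight $1/n$. In a Stackelberg game, however, the regulator compares all admissible policies, so the approximation has to be accurate for all of them at once.

Bo et al. (2026) study this hierarchy under a hard cap, modeled by reflection. Their regions use the mean field, or price-taking, response. For each fixed policy, they show that its Nash error tends to zero, without giving a rate (their Theorem 3.6). They then solve the regulator's problem and conclude that these strategies form an approximate Stackelberg equilibrium (their Theorem 4.5). The definition of that equilibrium has one error $\epsilon_1(n)$ for all policies in an $L^2$ ball $\mathbb U_0$.

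Upper bounds are known for related models. Moon and Başar (2018) treat linear-quadratic mean field Stackelberg games. Bensoussan et al. (2025) obtain rates up to $n^{-1/2}$ for nonlinear games with controls bounded in $L^q$, $q>4$. Without a leader, Huang and Yang (2021) obtain $O(1/n)$-Nash equilibria in linear-quadratic games, and Liu et al. (2020) construct approximate equilibria of finite-dimensional nonconvex aggregative games. The incentive to depart from price-taking was studied earlier by Roberts and Postlewaite (1976). These results do not cover the reflected game, and they give no lower bound on the error of arbitrary profiles.

Let $\mathbb U_0^p$ be the intersection of $\mathbb U_0$ with an $L^p$ ball. We prove the following worst-case orders.

| Response of the regions | On $\mathbb U_0$ | On $\mathbb U_0^p$ | Theorems |
|---|---|---|---|
| Mean field response | $\Theta(1)$ | $\Theta(n^{2-p})$, $2\le p\le4$ | 3.1 |
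| Best possible response map | $\Theta(1/n)$ | $\Theta(n^{1-p})$, $2\le p\le3$ | 3.2, 4.1 |

Three of the four bounds hold for arbitrary types. The lower bound in the last row assumes a common cost coefficient. It applies to profiles that keep a fixed margin from the norm bound on outputs, as both constructed responses do.

Thus the response of Bo et al. (2026) does not meet their definition when $\epsilon_1(n)$ is independent of the policy. If the error may depend on the policy, their convergence holds but can be arbitrarily slow. Our response restores the uniform statement. It can be used for all policies other than their optimal one, so their equilibrium path is preserved (Corollary 4.5).

The proofs use three ideas. First, a rising tax lets one region profit by enlarging the stock and then removing the addition. This is the round-trip manipulation known from price impact models (Huberman and Stanzl 2004; Fruth et al. 2014), and it uses the negative outputs that the model permits. Second, to exclude every profile, we show that the other regions cannot block this round trip without creating a different opportunity worth order $1/n$. That deviation resembles the strategy in Doob's upcrossing inequality. Third, reflection erases an individual region's past influence on the stock. We use a stochastic Riccati equation to schedule enough visits to the cap, at a total cost of order $1/n$.

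Section 2 formulates the game. Section 3 analyzes the mean field response and proves the general lower bound. Section 4 constructs the matching response and the approximate Stackelberg equilibrium. Two auxiliary lemmas are proved in Appendix A.

**Notations.** Controls are progressively measurable, and $\|h\|_p^p:=\mathbb E\int_0^T|h|^pdt$. We write $\bar q:=\frac1n\sum_iq_i$. The constant $C$ may change from line to line. It depends only on $p$ and the fixed data of Section 2, and never on $n$, the types, the policy or the profile. The threshold in "for large $n$" has the same dependence.

## 2 Problem Formulation

We recall the model of Bo et al. (2026). The filtered space $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfies the usual conditions and carries an $\mathbb F$-Brownian motion $W$. The parameters $\mu,\sigma,\delta,c_{\rm P},c_{\rm A},c_{\rm E}$ and the types $a_i,c_i$ lie in $[m,M]\subset(0,\infty)$. We only need the cap $Z$ to be deterministic and continuous, with $0<\underline Z\le Z\le\overline Z$ on $[0,T]$.

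### 2.1 The State Process with Reflection

Given square-integrable outputs $\boldsymbol q=(q_1,\dots,q_n)$, the stock satisfies
$$dX=(\mu\bar q-\delta X)\,dt+\sigma X\,dW-dA,\qquad X\le Z,\qquad X(0)=x_0\in(0,Z(0)].\tag{2.1}$$
The abatement $A$ is continuous and nondecreasing, starts at zero, and increases only on $\{X=Z\}$. Set
$$G(t):=e^{\sigma W(t)-(\delta+\sigma^2/2)t},\qquad G(s,t):=G(t)/G(s).$$

For a constant $\gamma$ and pathwise integrable $\iota,u$, consider more generally
$$dX=(\iota+\gamma uX)\,dt+X\,dG/G-dA.\tag{2.2}$$
Put $\Theta(t):=G(t)e^{\gamma\int_0^tu}$ and $w(t):=x_0+\int_0^t\iota/\Theta\,ds$. Skorokhod's lemma gives the unique solution:
$$\tilde A(t)=\max_{s\le t}\big(w(s)-Z(s)/\Theta(s)\big)^+,\qquad X=\Theta(w-\tilde A),\qquad dA=\Theta\,d\tilde A.\tag{2.3}$$
Thus $X(t)/\Theta(t)$ is the smallest of $w(t)$ and the numbers $Z(s)/\Theta(s)+w(t)-w(s)$, $s\le t$. It follows that $X>0$ when $\iota\ge0$, and that $X$ is nondecreasing in $(x_0,\iota)$. Restarting (2.3) at an arbitrary time shows that the increments of $\tilde A$, and hence $A$, are also nondecreasing in $\iota$.

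### 2.2 The Objectives of the Regions and the Regulator

Region $i$ maximizes $J_i$ and the regulator minimizes $J_0$, where
$$J_i(\boldsymbol q;u):=\mathbb E\int_0^T\big[(a_i+uX)q_i-c_iq_i^2\big]dt,$$
$$J_0(u;\boldsymbol q):=c_{\rm P}\|u\|_2^2+\mathbb E\big[c_{\rm A}A(T)+c_{\rm E}X(T)\big].$$
For a fixed $C_1>0$ and $2\le p<\infty$, the policy sets are
$$\mathbb U_0:=\{u:\|u\|_2\le C_1\},\qquad\mathbb U_0^p:=\{u\in\mathbb U_0:\|u\|_p\le C_1\}.$$
A profile is *admissible* if $X\ge0$ and $\max_i\|q_i\|_2\le C_2$.

Let $\beta:=\frac\mu n\sum_i\frac{a_i}{2c_i}$ and $\gamma:=\frac\mu n\sum_i\frac1{2c_i}$. The *mean field response* is
$$q_i^*(u):=\frac{a_i+uX}{2c_i},\qquad\text{where $X$ solves (2.2) with }\iota=\beta.\tag{2.4}$$
It satisfies $\|q_i^*(u)\|_2\le C_*:=(M\sqrt T+\overline ZC_1)/(2m)$.

We assume $C_2\in(C_*,\infty]$, so that (2.4) is admissible. Fix $C_3\in(C_*,C_2)$ if $C_2$ is finite, and set $C_3:=\infty$ otherwise. An admissible profile is *interior* if $\max_i\|q_i\|_2\le C_3$. The margin $C_2-C_3$ may be arbitrarily small, but does not depend on $n$.

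### 2.3 Approximate Equilibria

A *deviation* $h$ of region $i$ replaces $q_i$ by $q_i+h$. As in Bo et al. (2026), the process $u$ and the other output processes stay fixed. The deviation is admissible if the new profile is. Write $\Delta_i(h)$ for the resulting change in $J_i$.

**Definition 2.1.** The *Nash error* of an admissible profile is
$$\operatorname{Gap}_n(\boldsymbol q;u):=\max_i\sup_{h\text{ admissible}}\Delta_i(h).$$
A policy $\hat u\in\mathbb U_0$ and a map $u\mapsto\boldsymbol q(u)$ into admissible profiles form an *$(\epsilon_1,\epsilon_2)$-Stackelberg equilibrium* if, for all $u\in\mathbb U_0$,
$$\operatorname{Gap}_n(\boldsymbol q(u);u)\le\epsilon_1,\qquad J_0(\hat u;\boldsymbol q(\hat u))\le J_0(u;\boldsymbol q(u))+\epsilon_2.$$

Let $(Y,B)$ be the stock and abatement after the deviation, and set $D:=Y-X$. These processes do not depend on which region uses $h$. If $X,Y\ge0$, then $|D|\le\overline Z$. Subtraction gives
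$$d(D/G)=G^{-1}\Big(\frac\mu nh\,dt+dA-dB\Big),\qquad D(0)=0,\tag{2.5}$$
$$\Delta_i(h)=\mathbb E\int_0^T\big[uD(q_i+h)+(a_i+uX-2c_iq_i)h-c_ih^2\big]dt.\tag{2.6}$$

**Lemma 2.2.** *For $s\le t$,*
$$|D(t)|+\int_s^tG(r,t)\mathbf 1_{\{D(r)\ne0\}}dA(r)\le G(s,t)|D(s)|+\frac\mu n\int_s^tG(r,t)|h(r)|\,dr.\tag{2.7}$$
*In particular, $\|D\|_2\le C\|h\|_2/n$.*

*Proof.* The process $D/G$ is continuous and of finite variation, so $d|D/G|=\operatorname{sgn}(D)\,d(D/G)$, with $\operatorname{sgn}0=0$. We have $D\le0$ on the support of $dA$ and $D\ge0$ on that of $dB$. This proves (2.7). For the last claim, take $s=0$ and use Cauchy–Schwarz and the independence of $G(r,t)$ from $\mathcal F_r$. ∎

## 3 Lower Bounds for the Followers' Game

The first result gives the accuracy of the mean field response.

**Theorem 3.1.** *For arbitrary types, the following hold.*

*(i) For every $u\in\mathbb U_0$,*
$$\operatorname{Gap}_n(\boldsymbol q^*(u);u)\le C\,\mathbb E\int_0^T\min\Big\{1+u^2,\frac{(1+u^2)^2}{n^2}\Big\}dt.$$
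*In particular, the error tends to zero for each fixed $u$.*

*(ii) For $p\in[2,4]$ and large $n$,*
$$C^{-1}n^{2-p}\le\sup_{u\in\mathbb U_0^p}\operatorname{Gap}_n(\boldsymbol q^*(u);u)\le Cn^{2-p}.$$

*(iii) For every positive sequence $r_n\to0$, some $u\in\mathbb U_0$ satisfies $\limsup_n\operatorname{Gap}_n(\boldsymbol q^*(u);u)/r_n=\infty$.*

The second result applies to any response.

**Theorem 3.2.** *Let $2\le p<\infty$ and $c_1=\dots=c_n$. For large $n$ there is a bounded policy $u_n\le0$ in $\mathbb U_0^p$ such that every interior profile satisfies*
$$\operatorname{Gap}_n(\boldsymbol q;u_n)\ge C^{-1}n^{1-p}.$$
*In particular, if $C_2=\infty$, the regions have no Nash equilibrium under $u_n$.*

Both proofs use the same policy, which we now describe.

### 3.1 A Rising Tax on a Rare Event

Fix $\tau\in(0,T/5)$ and put $t_0:=T-5\tau$. We take $\tau$ so small that
$$\Gamma:=\sup_{r,t\in[t_0,T]}G(t)/G(r)\quad\text{satisfies}\quad\mathbb P(\Gamma\ge2)\le1/24.$$
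The variable $\Gamma$ has moments of all orders and is independent of $\mathcal F_{t_0}$.

Let $V$ equal $M$ on $[0,2]$ and $96M$ on $[3,5]$, and be affine on $[2,3]$. Choose $H\in\mathcal F_{t_0}$ with $\mathbb P(H)=\pi_0n^{-p}$, and define
$$u_n(t):=-\frac n{\mu\tau}V\Big(\frac{t-t_0}\tau\Big)\mathbf 1_H\quad(t\ge t_0),\qquad u_n(t):=0\quad(t<t_0).\tag{3.1}$$
Both $\|u_n\|_p^p$ and $\|u_n\|_2^2$ are at most $C\pi_0$. Hence $u_n\in\mathbb U_0^p$ for a small constant $\pi_0$.

All deviations under this policy will be supported on $H\times[t_0,T]$. There we use the time $s=(t-t_0)/\tau\in[0,5]$, normalize $G$ to equal $1$ at $s=0$, and rescale
$$(g_i,e,\alpha_i):=\frac{\mu\tau}n(q_i,h,a_i).$$
Then $dX=n\bar g\,ds+X\,dG/G-dA$ and $d(D/G)=G^{-1}(e\,ds+dA-dB)$.

Write $\mathbb E_H$ and $\mathbb P_H$ for conditioning on $H$, and set $\kappa:=\mathbb P(H)n^2/(\mu^2\tau)$. Formula (2.6) becomes
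$$\frac{\Delta_i}\kappa=\mathbb E_H\int_0^5\big[-VD(g_i+e)+(\alpha_i-VX-2c_ig_i)e-c_ie^2\big]ds.\tag{3.2}$$
Finally, define
$$\ell:=\underline Z/4,\qquad x_1:=\ell/768,\qquad S:=\Big\{\Gamma<2,\ \max_{1\le s\le4}X(s)\ge x_1\Big\}.$$

The next lemma shows that a round trip is profitable when the stock and the rescaled outputs are small.

**Lemma 3.3.** *If $\pi_0$ is small enough, then for every interior profile there is a deviation with $|e|\le2\ell$, admissible for every region, such that*
$$\frac{\Delta_i}\kappa\ge M\ell^2\big(1-12\,\mathbb P_H(S)\big)-\frac Cn-\mathbb E_H\int_1^5(VD+2c_ie)g_i\,ds.\tag{3.3}$$

*Proof.* Let $\varrho:=\inf\{s\ge1:X(s)\ge x_1\text{ or }G(s)\notin(\frac12,2)\}\wedge4$, and take
$$e:=\ell G\,(\mathbf 1_{[1,2)}-\mathbf 1_{[3,4)})\mathbf 1_{\{s<\varrho\}}.$$
Since $x_1+2\ell<\underline Z$, neither stock is reflected between times $1$ and $\varrho$. On that interval,
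$$D(s)=\ell G(s)\min\{s-1,1,4-s\}.$$
We have $D=0$ before time $1$, and $D\ge0$ after $\varrho$ by comparison. Hence $Y\ge0$. Also $\|h\|_2^2\le8\ell^2\kappa\le(C_2-C_3)^2$ for small $\pi_0$, so the deviation is admissible.

The term $-\int VDe\,ds$ contributes at least $-2M\ell^2$ on $[1,2]$. On $[3,4]$ it contributes at least $12M\ell^2\mathbf 1_{\{\varrho=4\}}$. Moreover,
$$\int c_ie^2ds\le8M\ell^2,\qquad\int VX|e|\,ds\le384Mx_1\ell=\tfrac12M\ell^2,\qquad\int\alpha_i|e|\,ds\le C/n.$$
Insert these bounds in (3.2) and use $\mathbb P_H(\varrho<4)\le\frac1{24}+\mathbb P_H(S)$. ∎

### 3.2 Proof of Theorem 3.1

(i) Under (2.4), the middle term of (2.6) vanishes. We have $|uq_i^*|\le C(1+u^2)$ and $|uDh|\le\frac m2h^2+Cu^2|D|$. Lemma 2.2 therefore gives
$$\Delta_i(h)\le\mathbb E\int_0^T\big[C(1+u^2)|D|-C^{-1}n^2D^2\big]dt.$$
Maximize the integrand over $|D|\le\overline Z$. The limit follows by dominated convergence.

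(ii) The upper bound follows from (i) and $\min\{x,x^2/n^2\}\le x^{p/2}n^{2-p}$ for $x\ge0$.

For the lower bound, use (3.1). Here $g_i=(\alpha_i-VX)/(2c_i)$, so $n\bar g\le C-nX/2$. Variation of constants gives
$$X(s)\le\Gamma\big(\overline Ze^{-ns/2}+C/n\big).$$
Thus $X+|g_i|\le C\Gamma/n$ on $[1,5]$, and $\mathbb P_H(S)=0$ for large $n$. By (3.3),
$$\operatorname{Gap}_n(\boldsymbol q^*(u_n);u_n)\ge\tfrac12M\ell^2\kappa.\tag{3.4}$$
Since $\kappa$ is a constant multiple of $n^{2-p}$, this proves (ii).

(iii) Choose $n_j\uparrow\infty$ with $r_{n_j}\le4^{-j}$, and disjoint events $H_j\in\mathcal F_{t_0}$ of probability $\pi_02^{-j}n_j^{-2}$, $j\ge1$. Let $u$ be the sum of the policies (3.1) associated with $(n_j,H_j)$. Then $u\in\mathbb U_0$. The proof of (3.4) applies on $H_j$ when $n=n_j$ and gives an error of at least $C^{-1}2^{-j}$ for large $j$. ∎

### 3.3 Proof of Theorem 3.2

A general profile may obstruct the round trip by raising the stock, perhaps briefly and at a random time. The following lemma bounds the probability that it does so.

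**Lemma 3.4.** *Let $c_1=\dots=c_n$, let $\boldsymbol q$ be interior, and put $\varepsilon:=\operatorname{Gap}_n(\boldsymbol q;u_n)/\kappa$. For large $n$,*
$$\frac1n\mathbb P_H(S)+\mathbb E_H\int_1^5\bar g^2ds\le C(\varepsilon+n^{-2}).$$

*Proof.* The deviating region will withhold a fraction $\psi/n$ of the stock. For a small constant $\chi_0>0$, set $\chi(s):=\chi_0s^2$ on $[0,1]$ and
$$\chi(s):=\chi_0\Big(1+\min\Big\{1,\frac1{2\overline Z}\int_1^s(1+n|\bar g|)\mathbf 1_{\{X\ge x_1/4\}}dr\Big\}\Big),\qquad s\in[1,5].$$
Define
$$\psi(s):=\chi(s)V(s)\exp(\tau\sigma^2s),\qquad e:=-\psi\bar g-\psi'X/n.$$
We take $\chi_0$ small enough that $\psi\le1/9$. The process $\psi$ is adapted and absolutely continuous, with $0\le\psi'\le n\psi|\bar g|/(2\overline Z)+C\sqrt\psi$. Hence
$$|e+\psi\bar g|\le\tfrac12\psi|\bar g|+C\sqrt\psi/n.\tag{3.5}$$

*Step 1: admissibility.* In the original units, (3.5) gives $|h|\le\frac32\psi|\bar q|+C\mathbf 1_H$. When $C_2$ is finite, we have $\|\bar q\|_2\le C_3$. Thus $\|h\|_2\le C_2-C_3$ for small $\chi_0$ and large $n$.

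Next let $U:=D+\psi X/n=Y-(1-\psi/n)X$. Then $U(0)=0$ and
$$d(U/G)=G^{-1}\big[(1-\psi/n)\,dA-dB\big].$$
The process $U/G$ decreases only when $Y=Z$, and there $U\ge0$. So $U\ge0$ throughout, which implies $Y\ge0$. It increases only when $X=Z$, and there $U\le\psi\overline Z/n$. Since $\psi$ is nondecreasing, $U\le\Gamma\psi\overline Z/n$ throughout. Consequently,
$$|D|\le\Gamma\psi\overline Z/n.\tag{3.6}$$

*Step 2: the average gain.* Because the costs agree, averaging (3.2) over $i$ replaces $g_i$ and $\alpha_i$ by their means. From (3.5), (3.6) and $\psi\le1/9$,
$$-2\bar ge-e^2\ge\tfrac12\psi\bar g^2-C\big(\sqrt\psi|\bar g|/n+n^{-2}\big),$$
$$|VD(\bar g+e)|+|\bar\alpha e|\le C\Gamma\big(\sqrt\psi|\bar g|/n+n^{-2}\big).$$
Young's inequality and $\mathbb E_H\Gamma^2\le C$ now give
$$\varepsilon+Cn^{-2}\ge\mathbb E_H\int_0^5\Big(\frac m4\psi\bar g^2-VXe\Big)ds.\tag{3.7}$$

Apply Itô's formula to $V\psi X^2$, which starts at zero. Dropping the nonpositive absorption and reflection terms yields
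$$0\le\mathbb E_H\int_0^5\Big(\big[(V\psi)'+\tau\sigma^2V\psi\big]X^2+2nV\psi X\bar g\Big)ds.$$
By the definitions of $e$ and $\psi$, it follows that
$$-\mathbb E_H\int_0^5VXe\,ds\ge\frac1{2n}\mathbb E_H\int_0^5(V\psi'-V'\psi-\tau\sigma^2V\psi)X^2ds\ge\frac{M^2}{2n}\mathbb E_H\int_1^5\chi'X^2ds.\tag{3.8}$$

*Step 3: the gain on $S$.* On $S$, the stock is at least $x_1$ at some time in $[1,4]$. One possibility is that it then stays at or above $x_1/4$ until time $5$. Otherwise, on some interval $[s_1,s_2]\subset[1,5]$, it passes from $x_1$ to $x_1/4$ while staying between these levels. There is no reflection on that interval, so
$$\frac{x_1}4=G(s_1,s_2)x_1+\int_{s_1}^{s_2}G(r,s_2)\,n\bar g\,dr\ge\frac{x_1}2-2\int_{s_1}^{s_2}n|\bar g|\,dr.$$
In both cases,
$$\int_1^5(1+n|\bar g|)\mathbf 1_{\{X\ge x_1/4\}}ds\ge\min\{1,x_1/8\}.$$
Therefore $\int_1^5\chi'X^2ds\ge C^{-1}$ on $S$. Combine this with (3.7), (3.8) and $\psi\ge\chi_0M$ on $[1,5]$. ∎

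*Proof of Theorem 3.2.* Average (3.3) over $i$. The coefficient $VD+2c_ie$ is bounded and does not depend on $i$. Lemma 3.4 and Cauchy–Schwarz give
$$\varepsilon\ge M\ell^2-C\big(n\varepsilon+\sqrt\varepsilon+n^{-1}\big).$$
For large $n$ this forces $\varepsilon\ge1/(Cn)$. Multiplying by $\kappa$ completes the proof. ∎

## 4 A Matching Response Based on Reflection

We now attain the order of Theorem 3.2, without assuming a common cost coefficient.

**Theorem 4.1.** *Let $p\in[2,3]$. For large $n$, arbitrary types and every $u\in\mathbb U_0^p$, there is an interior profile $\boldsymbol q^\circ(u)$ such that*
$$\operatorname{Gap}_n(\boldsymbol q^\circ(u);u)\le Cn^{1-p},\qquad J_0(u;\boldsymbol q^\circ(u))\ge\inf_{u'\in\mathbb U_0}J_0(u';\boldsymbol q^*(u')).$$

The response adds two terms to the price-taking rule. The first occasionally drives the stock to the cap, which limits each region's influence. The second accounts for the influence that remains.

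### 4.1 Scheduling Visits to the Cap

The frequency of the visits comes from a weighted Hardy inequality, proved in Appendix A.

**Lemma 4.2.** *Let $u$ be bounded, $N\ge1$ and $p\in[2,4]$. There is a bounded progressive process $y\ge0$ with $\|y\|_2^2\le CN^{-p}\|u\|_p^p$ such that*
$$(\mathcal Lh)(t):=\int_0^tG(s,t)e^{-\int_s^ty}|h(s)|\,ds$$
*satisfies $\|u\,\mathcal Lh\|_2\le CN\|h\|_2$ for every square-integrable control $h$.*

**Lemma 4.3.** *Let $u\in\mathbb U_0^p$ be bounded, $p\in[2,3]$ and $N\in\mathbb N$, and take $y$ from Lemma 4.2. There is a control $f\ge0$ with $\|f\|_2^2\le CN^{1-p}$ and the following property. If a profile satisfies $X\ge0$ and $\bar q\ge f-\overline Z|u|/(2m)$, then*
$$A(t)-A(s)\ge\overline Z\Big(\int_s^t\Big(\frac{|u|}N+y\Big)dr-2\Big),\qquad s\le t,\tag{4.1}$$
*and every deviation with $Y\ge0$ satisfies*
$$\|uD\|_2\le C\frac Nn\|h\|_2.\tag{4.2}$$

*Proof.* We first approximate the noise by an absolutely continuous process. Let
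$$d\xi=dW-\frac{4\xi}{1-\xi^2}dt,\qquad\xi(0)=0.$$
The generator maps $(1-x^2)^{-2}$ to $(2-6x^2)(1-x^2)^{-4}\le48-(1-x^2)^{-4}$. By Itô's formula and localization, $\xi$ stays in $(-1,1)$ and $\mathbb E\int_0^T(1-\xi^2)^{-4}dt\le C$. Thus $\zeta:=W-\xi$ satisfies $|W-\zeta|\le1$ and $\|\zeta'\|_4\le C$.

Define a clock $\varphi$ by
$$\rho_0:=1+|u|+|\zeta'|,\qquad\rho:=\rho_0+Ny,\qquad\varphi(t):=\int_0^t\rho\,ds.$$
Call $\{t:j\le\varphi(t)<j+1\}$ the $j$th cell. Its length is at most $1$, and $W$ oscillates by at most $3$ on it. Hence, for a constant $\Gamma_0$, we have $\Gamma_0^{-1}\le G(s,t)\le\Gamma_0$ within every cell.

Markov's inequality gives
$$\mathbb P(\varphi(T)\ge N)\le\mathbb P\Big(\int_0^T\rho_0\,dt\ge\frac N2\Big)+\mathbb P\Big(\int_0^Ty\,dt\ge\frac12\Big)\le CN^{-p}.$$
By Hölder's inequality,
$$\mathbb E\int_0^T\rho^2\mathbf 1_{\{\varphi\ge N\}}dt\le C\|\rho_0\|_p^2N^{2-p}+2N^2\|y\|_2^2\le CN^{2-p}.$$
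Group the cells with $j\ge N$ by the residue of $j$ modulo $N$. For one residue, the union $F$ of its cells satisfies $\mathbb E\int_F\rho^2dt\le CN^{1-p}$. We call these cells *selected* and put
$$f:=\Big(\frac{\overline Z}{2m}+\frac{\Gamma_0(\Gamma_0+1)\overline Z}\mu\Big)\rho\,\mathbf 1_F.$$

Consider a selected cell with endpoints $s,t$ that is completed by time $T$. On it, $\mu\bar q\ge\Gamma_0(\Gamma_0+1)\overline Z\rho$, and so
$$\int_s^tG(r,t)\,dA(r)=G(s,t)X(s)-X(t)+\int_s^tG(r,t)\mu\bar q\,dr\ge\Gamma_0\overline Z.\tag{4.3}$$
In particular, the cell adds at least $\overline Z$ to $A$. An arbitrary interval $[s,t]$ contains at least $(\varphi(t)-\varphi(s))/N-2$ completed selected cells. This proves (4.1).

At the end of such a cell, we also have
$$|D(t)|\le\frac\mu n\int_s^tG(r,t)|h(r)|\,dr.\tag{4.4}$$
If $D$ vanishes somewhere in $[s,t]$, this follows by applying (2.7) from that time. If not, it follows from (2.7), (4.3) and $G(s,t)|D(s)|\le\Gamma_0\overline Z$. By (2.7), inequality (4.4) persists for all later $t$.

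For arbitrary $t$, let $s$ be the start of the last selected cell completed by $t$, or $s=0$ if there is none. Then $\varphi(t)-\varphi(s)\le2N$, so $\int_s^ty\le2$. Hence $|D|\le C\mathcal Lh/n$, and Lemma 4.2 gives (4.2). ∎

### 4.2 Proof of Theorem 4.1

We need one more auxiliary result, also proved in Appendix A. For $b>0$, let $\mathcal K_b:=\{k\in L^2(0,T):0\le k\le b\}$. With the weak topology, this set is compact and metrizable.

**Lemma 4.4.** *Let $\Psi$ be an $\mathcal F_T$-measurable random element of $C([0,T]\times\mathcal K_b)$ with $\mathbb E\sup|\Psi|^2<\infty$. For a $[0,b]$-valued control $k$, let $\mathcal Tk$ be the optional projection of $s\mapsto\Psi(s,k)$. If $0\le\mathcal Tk\le b$ for all such $k$, then $\inf_k\|k-\mathcal Tk\|_2=0$.*

*Proof of Theorem 4.1.* Assume first that $u$ is bounded. Let $N:=\lfloor\theta n\rfloor$ for a small constant $\theta\in(0,1)$, and take $y,f$ from Section 4.1. Put $\lambda_i:=\mu/(2c_in)$, so that $\lambda_iN\le1$ for small $\theta$. In expressions $C\theta$ below, $C$ does not depend on $\theta$.

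*Step 1: construction.* For an extra output $k\ge0$, let $(X^k,A^k)$ solve (2.2) with $\iota=\beta+\mu f+\mu k$. For $R\ge2/\overline Z$, define
$$\Psi_i(s,k):=\lambda_i\int_s^T\frac{u(t)^2X^k(t)}{2c_i}G(s,t)\exp\Big(\lambda_i\int_s^tu\,dr-R\big(A^k(t)-A^k(s)\big)\Big)dt.$$
We have $0\le\Psi_i(s,k)\le C_u\int_s^TG(s,t)\,dt$, where $C_u$ depends on $\sup|u|$ but not on $k$ or $R$. The optional projections therefore take values in $[0,b]$ with $b:=C_uT$.

Weak convergence in $\mathcal K_b$ implies uniform convergence of $w$, $\tilde A$ and $X^k$ in (2.3). It implies pointwise convergence of $A^k=\int\Theta\,d\tilde A$, which is uniform by monotonicity. Thus Lemma 4.4 applies to $\frac1n\sum_i\Psi_i$.

Choose $k$ such that the optional projections $k_i$ of $\Psi_i(\cdot,k)$ satisfy $\|k-\frac1n\sum_jk_j\|_2\le1/n$. Write $(X,A):=(X^k,A^k)$ and set
$$q_i^\circ:=\frac{a_i+uX}{2c_i}+k_i+\tilde f,\qquad\tilde f:=f+k-\frac1n\sum_jk_j.\tag{4.5}$$
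Then $\mu\bar q^\circ=\beta+\gamma uX+\mu f+\mu k$. Hence $X>0$ is the stock of this profile, and Lemma 4.3 applies. Since $p\le3$, we also have $\|\tilde f\|_2^2\le CN^{1-p}$.

*Step 2: the profile is interior.* By (4.1), the exponent in $\Psi_i$ is at most $4-\int_s^ty$. Fubini's theorem and Lemma 4.2 yield
$$\|k_i\|_2^2=\mathbb E\int_0^Tk_i\Psi_i\,ds\le\frac Cn\mathbb E\int_0^Tu^2\mathcal Lk_i\,dt\le C\theta\|u\|_2\|k_i\|_2.$$
Therefore $\|q_i^\circ\|_2\le C_*+C\theta+\|\tilde f\|_2$. This is at most $C_3$ for small $\theta$ and large $n$.

*Step 3: the Nash error.* Fix an admissible deviation $h$. Pathwise,
$$d(G\Psi_i)=-\lambda_iGu\Big(\frac{uX}{2c_i}+\Psi_i\Big)ds+RG\Psi_i\,dA.$$
Apply the ordinary product rule to $G\Psi_i$ and $D/G$, using (2.5) and $D(0)=\Psi_i(T)=0$. Since $\Psi_i\ge0$ and $D\,dA\le0$, we obtain
$$\lambda_i\int_0^TuD\Big(\frac{uX}{2c_i}+\Psi_i\Big)ds\le\frac\mu n\int_0^T\Psi_ih\,ds+\int_0^T\Psi_i\,dA.$$
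Because $\int_0^te^{-R(A(t)-A(s))}dA(s)\le1/R$, the last integral is at most $C_uT\sup_{s\le t}G(s,t)/R$. We choose $R$ in Step 1 so large that the expectation of this bound is at most $n^{-2}\min_i\lambda_i$. Taking optional projections in the $ds$-integrals gives
$$\mathbb E\int_0^T\Big[uD\Big(\frac{uX}{2c_i}+k_i\Big)-2c_ik_ih\Big]ds\le n^{-2}.$$
Substitute (4.5) in (2.6), and then use Lemma 2.2 and (4.2):
$$\begin{aligned}\Delta_i(h)&\le n^{-2}+\mathbb E\int_0^T\Big[\frac{a_i}{2c_i}uD+uD(\tilde f+h)-2c_i\tilde fh-c_ih^2\Big]ds\\&\le n^{-2}+C\big(n^{-1}+\|\tilde f\|_2\big)\|h\|_2-(m-C\theta)\|h\|_2^2.\end{aligned}$$
Fix $\theta$ so that also $C\theta\le m/2$. Then
$$\Delta_i(h)\le Cn^{1-p}-\frac m4\|h\|_2^2.\tag{4.6}$$
The constant does not depend on $\sup|u|$.

*Step 4: general policies and the regulator's cost.* For $u\in\mathbb U_0^p$, choose a bounded truncation $u'$ with $\|u-u'\|_2\le n^{-2}$, and use the profile built for $u'$. For given outputs the stock does not depend on the policy. Replacing $u'$ by $u$ therefore changes $\Delta_i(h)$ by at most $\overline Zn^{-2}(2\|q_i^\circ\|_2+\|h\|_2)$. Together with (4.6), this proves the first claim.

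Finally, $|u'|\le|u|$ and $f+k\ge0$. The comparison following (2.3) gives
$$J_0(u;\boldsymbol q^\circ)\ge J_0(u';\boldsymbol q^\circ)\ge J_0(u';\boldsymbol q^*(u')).\qquad∎$$

### 4.3 Approximate Stackelberg Equilibrium

**Corollary 4.5.** *The following hold for large $n$.*

*(i) For arbitrary types and every $\epsilon_2>0$, there is a $(C/n,\epsilon_2)$-Stackelberg equilibrium with interior responses.*

*(ii) Suppose that $u^*$ minimizes $J_0(u;\boldsymbol q^*(u))$ over $\mathbb U_0$ and that $|u^*|\le K$. Then there is a $(C/n,0)$-Stackelberg equilibrium with interior responses whose outcome is $(u^*,\boldsymbol q^*(u^*))$. Here $C$ also depends on $K$.*

*(iii) If $c_1=\dots=c_n$, every $(\epsilon_1,\epsilon_2)$-Stackelberg equilibrium with interior responses has $\epsilon_1\ge1/(Cn)$.*

*Proof.* For (i), use $\boldsymbol q^\circ$ with $p=2$ and an $\epsilon_2$-minimizer of $u\mapsto J_0(u;\boldsymbol q^\circ(u))$. For (ii), respond to $u^*$ with $\boldsymbol q^*(u^*)$ and to every other $u$ with $\boldsymbol q^\circ(u)$. The error at $u^*$ is $O(n^{-2})$ by Theorem 3.1(i). Theorem 4.1 bounds the other errors and shows that $u^*$ remains optimal. Part (iii) is Theorem 3.2 with $p=2$. ∎

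For their cap and their choice of $C_1$, Bo et al. (2026, Corollary 4.4 and its proof) provide a minimizer as in (ii), with $K$ independent of $n$. None of the proofs above depends on that result.

We have not extended Theorem 3.2 to unequal costs or to profiles that approach a finite norm bound $C_2$. For $p>3$, we have not determined the best rate between $n^{1-p}$ and $n^{-2}$.

## Appendix A Proofs of Lemmas 4.2 and 4.4

*Proof of Lemma 4.2.* We use the completion of squares from stochastic linear-quadratic control (Bismut 1976). Put $v:=u/N$, $\mathcal E(t):=e^{2\sigma W(t)-2\sigma^2t}$ and $d\mathbb Q:=\mathcal E(T)\,d\mathbb P$. Consider
$$y(t)=\mathbb E^{\mathbb Q}\Big[\int_t^T(v^2-y^2)\,ds\,\Big|\,\mathcal F_t\Big].\tag{A.1}$$
To solve it, set $K_0:=T\sup v^2$ and replace $y^2$ by the Lipschitz function $y(y^+\wedge K_0)$. Picard iteration gives a solution, which has the representation
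$$y(t)=\mathbb E^{\mathbb Q}\Big[\int_t^Tv(s)^2e^{-\int_t^s(y^+\wedge K_0)}ds\,\Big|\,\mathcal F_t\Big]\in[0,K_0].$$
It therefore solves (A.1). Write $dy=(y^2-v^2)\,dt+d\mathcal M$, where $\mathcal M$ is a bounded $\mathbb Q$-martingale.

Let $\tilde h:=|h|/\sqrt{\mathcal E}$, and let $x$ solve $x'=\tilde h-yx$ with $x(0)=0$. Then $\mathcal Lh\le C\sqrt{\mathcal E}\,x$, and
$$d(yx^2)=\big[\tilde h^2-v^2x^2-(yx-\tilde h)^2\big]dt+x^2d\mathcal M.$$
Localization gives $\mathbb E^{\mathbb Q}\int v^2x^2dt\le\mathbb E^{\mathbb Q}\int\tilde h^2dt=\|h\|_2^2$. Hence $\|u\mathcal Lh\|_2\le CN\|h\|_2$.

It remains to estimate $y$ under $\mathbb P$. The Kunita–Watanabe decomposition reads $d\mathcal M=\Xi\,(dW-2\sigma dt)+d\mathcal M^\perp$ with $[\mathcal M^\perp,W]=0$. By Girsanov's theorem, $\mathcal M^\perp$ is also a $\mathbb P$-local martingale.

Let $b_0:=8\sigma^2$ and $\phi(y):=\int_0^y\frac z{b_0+z}dz$. This function is convex, and $\phi'(y)^2/\phi''(y)=y^2/b_0$. Up to a $\mathbb P$-local martingale, Itô's formula gives
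$$d\phi(y)\ge\Big[\phi'(y)(y^2-v^2-2\sigma\Xi)+\tfrac12\phi''(y)\Xi^2\Big]dt\ge\Big[\phi'(y)(y^2-v^2)-\tfrac14y^2\Big]dt.$$
For $y\ge b_0$ we have $\phi'(y)\ge\frac12$, and for $y\le b_0$ we have $\phi(y)\ge y^2/(4b_0)$. In either case,
$$\phi'(y)y^2-\tfrac14y^2\ge\tfrac14y^2-2b_0\phi(y).$$
Apply the product rule to $e^{2b_0t}\phi(y)$, localize, and use $y(T)=0$. We obtain
$$\|y\|_2^2\le C\,\mathbb E\int_0^Tv^2\min\{1,y\}\,dt\le\tfrac12\|y\|_2^2+C\,\mathbb E\int_0^T\min\{v^2,v^4\}\,dt.$$
Since $\min\{v^2,v^4\}\le|v|^p$, the estimate follows. ∎

*Proof of Lemma 4.4.* We approximate the filtration by finite ones and apply Brouwer's theorem. Related approximations appear in Bartl et al. (2021).

Fix $\eta>0$. Approximate $\Psi$ by a simple random element and use uniform continuity in time. This gives $\Psi'$ with $\mathbb E\sup|\Psi-\Psi'|^2\le\eta^2$ which is measurable in $\omega$ for a finite $\sigma$-field $\mathcal H\subset\mathcal F_T$, continuous in $k$, bounded by some $K_1$, and constant in time on each of $L$ equal intervals.

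Let $t_j:=jT/J$, where $J$ is a multiple of $L$ with $LK_1^2T/J\le\eta^2$. For a random variable $\vartheta$ with $|\vartheta|\le K_1$, orthogonality of martingale increments gives
$$\sum_{j<J}\int_{t_j}^{t_{j+1}}\mathbb E\big|\mathbb E[\vartheta|\mathcal F_s]-\mathbb E[\vartheta|\mathcal F_{t_j}]\big|^2ds\le K_1^2T/J.\tag{A.2}$$

Set $\mathcal H_J:=\mathcal H$ and proceed backward. Choose a finite $\sigma$-field $\mathcal H_j\subset\mathcal F_{t_j}$ and $\mathcal H_j$-measurable variables $\pi_E$ such that
$$\sum_E\big|\mathbb P(E|\mathcal F_{t_j})-\pi_E\big|\le\eta/K_1,$$
where $E$ runs over the atoms of $\mathcal H_{j+1}\vee\dots\vee\mathcal H_J$. Put $\mathcal G_j:=\mathcal H_0\vee\dots\vee\mathcal H_j$.

A $\mathcal G_J$-measurable $\vartheta$ with $|\vartheta|\le K_1$ can be written as $\sum_E\vartheta_E\mathbf 1_E$, with $\mathcal G_j$-measurable coefficients bounded by $K_1$. So $\mathbb E[\vartheta|\mathcal F_{t_j}]$ is within $\eta$ of a $\mathcal G_j$-measurable variable, and
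$$\mathbb E\big|\mathbb E[\vartheta|\mathcal F_{t_j}]-\mathbb E[\vartheta|\mathcal G_j]\big|^2\le\eta^2.\tag{A.3}$$

Consider the step controls whose value on $[t_j,t_{j+1})$ is $\mathcal G_j$-measurable and lies in $[0,b]$. They form a finite-dimensional cube. Map $k$ to the step control whose $j$th value is $\mathbb E[\Psi'(t_j,k)|\mathcal G_j]$, truncated to $[0,b]$. This map is continuous, so it has a fixed point $k$.

Truncation is $1$-Lipschitz and leaves $\mathcal Tk$ unchanged. Apply (A.2) to the $L$ values of $\Psi'(\cdot,k)$, and use (A.3) and the approximation of $\Psi$. This gives $\|k-\mathcal Tk\|_2\le(2\sqrt T+1)\eta$. Since $\eta$ is arbitrary, the proof is complete. ∎

## References

- Bartl, D., Beiglböck, M. and Pammer, G. (2021). The Wasserstein space of stochastic processes. arXiv:2104.14245.
- Bensoussan, A., Huang, Z., Wang, S. and Yam, S. C. P. (2025). On convergence rates of general $N$-player Stackelberg games to their mean field limits. arXiv:2510.02380.
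- Bismut, J.-M. (1976). Linear quadratic optimal stochastic control with random coefficients. *SIAM J. Control Optim.* 14, 419–444.
- Bo, L., Liu, Z., Wang, J. and Zhang, J. (2026). Mean field Stackelberg game for production and carbon emission reduction with state reflections. arXiv:2608.12775.
- Fruth, A., Schöneborn, T. and Urusov, M. (2014). Optimal trade execution and price manipulation in order books with time-varying liquidity. *Math. Finance* 24, 651–695.
- Huang, M. and Yang, X. (2021). Linear quadratic mean field games: decentralized $O(1/N)$-Nash equilibria. arXiv:2107.09168.
- Huberman, G. and Stanzl, W. (2004). Price manipulation and quasi-arbitrage. *Econometrica* 72, 1247–1275.
- Liu, K., Oudjane, N. and Wan, C. (2020). Approximate Nash equilibria in large nonconvex aggregative games. arXiv:2011.12604.
- Moon, J. and Başar, T. (2018). Linear quadratic mean field Stackelberg differential games. *Automatica* 97, 200–213.
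- Roberts, D. J. and Postlewaite, A. (1976). The incentives for price-taking behavior in large exchange economies. *Econometrica* 44, 115–127.
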